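# Treatment Effect Risk: Certifying Harm versus Finding the Harmed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment effect risk is the average effect on the worst-affected fraction of a population. The standard way to bound it without a model is to learn who is harmed and then measure the effect on them. We ask how much any other method could gain. Consider a randomized experiment on i.i.d. individuals with arbitrary covariates and an outcome taking $L$ values in $[0,1]$. From any upper confidence bound on risk that uses $n$ individuals and is valid for every population, we construct an explicit learner. On every population, $O(n^2\log L)$ individuals let this learner match the bound, up to $O(\sqrt{\log n/n})$ and an arbitrarily small fixed loss of confidence. For risk fractions up to one half, the order $n^2\log L$ is optimal in both $n$ and $L$. In particular, no function of $n$ suffices for unrestricted real outcomes. Finally, we construct an always-valid bound that, under moment and density conditions, nearly matches a linear score fit on infinite data, even when covariates outnumber individuals by a small polynomial factor.

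## 1 Introduction

An experiment can show a positive average treatment effect (ATE) while many individuals are hurt. Kallus (2023) measures this risk by the conditional value at risk (CVaR) of the individual treatment effect (ITE), and bounds it by the CVaR of the conditional average treatment effect (CATE). That paper's estimator is *doubly valid*: it still gives an upper bound when CATE is fit badly. Whichever group the fit ranks lowest cannot fare worse than the worst group.

The method therefore proves that harm exists by exhibiting the harmed. The same pattern of learning and then verifying underlies sorted group effects (Chernozhukov et al., 2018) and model-agnostic dual bounds (Ji et al., 2023). With rich covariates the learning step can fail, and the bound then stays valid but says little. Is this a limitation of the pattern, or of all inference that refuses to assume a model?

We answer this for randomized experiments with i.i.d. individuals. Call a confidence bound that is valid for every population a *certificate*. Our main result is a converse to double validity. If outcomes take $L$ values, every certificate that uses $n$ individuals can be matched, up to sampling error and a small loss of confidence, by a learner that uses $O(n^2\log L)$. The learner treats the certificate as a black box. Its guarantee holds population by population, with no restriction on covariates or on CATE.

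We then show that this order is exact. Some certificates establish nearly the largest possible harm, yet every learner finds almost none until its sample size reaches order $n^2\log L$.

The populations in that lower bound are artificial, so we end with a familiar setting: many continuous covariates and a linear score. There we construct a certificate that can detect severe harm when every subgroup learned from the same number of individuals actually benefits.

## 2 Problem Set Up and Definitions

A population is a law of covariates $X\in\mathcal X$ and potential outcomes $Y(0),Y(1)\in\mathcal Y\subseteq[0,1]$. Treatment $A$ is an independent fair coin. We observe i.i.d. copies of $(X,A,Y)$, where $Y=Y(A)$, and call their law $P$. Unless stated otherwise, $|\mathcal Y|=L$ with $2\le L<\infty$, and $n\ge2$. Write
$$\delta=Y(1)-Y(0),\qquad \Delta=(2A-1)(2Y-1),\qquad \tau(X)=\mathbb E[\delta\mid X]=\mathbb E[\Delta\mid X].$$

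A *kernel* $q(y\mid x,a)$ is a candidate conditional law of the outcome. It has distribution functions $F^q_a(\cdot\mid x)$ and CATE $\tau_q$. The true kernel is $p$, and $F_a=F^p_a$. Let $P_q$ have the same law of $(X,A)$ as $P$, but kernel $q$.

Fix $\alpha\in(0,1)$. With $u_-=\min(u,0)$, define
$$\operatorname{CVaR}_\alpha(Z)=\sup_\beta\big\{\beta+\alpha^{-1}\mathbb E(Z-\beta)_-\big\}.$$
The supremum is attained at an $\alpha$-quantile of $Z$. We consider two targets. The first is $\Psi^C(P)=\operatorname{CVaR}_\alpha(\tau(X))$. The second is $\Psi^I(P)$, the largest $\operatorname{CVaR}_\alpha(\delta)$ among populations with observed law $P$. By Jensen's inequality, $\operatorname{CVaR}_\alpha(\delta)\le\Psi^I\le\Psi^C$ (Kallus, 2023).

**Definition 1.** A *certificate* for $\Psi$ of size $n$ and level $\eta$ is a possibly randomized statistic $U$ of $n$ observations such that $\Pr_P(U<\Psi(P))\le\eta$ for every $P$.

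A bound that covers ITE-CVaR in every population is the same thing as a certificate for $\Psi^I$. We compare certificates with bounds obtained from a fitted kernel.

**Definition 2.** An $(\epsilon,\gamma)$-*verifier* for $\Psi$ consists of a quantity $B(q,P)$ and an estimator $\hat B_q$ based on $n$ observations such that, for all $q$ and $P$,

- (V1) $\Psi(P)\le B(q,P)$;
- (V2) $B(q,P_q)\le\Psi(P_q)+\epsilon$;
- (V3) $\Pr_P(|\hat B_q-B(q,P)|>\epsilon)\le\gamma$.

These say that the bound is valid for any fit, nearly tight for the correct fit, and estimable.

For $\Psi^C$ we use the doubly valid bound of Kallus (2023). Given a score $g:\mathcal X\to\mathbb R$, let $B^C(g,P)$ be the average effect in the $\alpha$-fraction with the lowest scores, breaking ties at random. Put $B^C(q,P)=B^C(\tau_q,P)$.

For $\Psi^I$ we use a dual bound of the kind studied by Ji et al. (2023). Let $w^q_\beta(x,t)=\mathbf 1\{F^q_1(t+\beta\mid x)>F^q_0(t\mid x)\}$ and
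$$B^I(q,P)=\frac1n+\max_{\beta\in\{-1,-1+1/n,\dots,1\}}\Big\{\beta-\frac1\alpha\mathbb E\int w^q_\beta(X,t)\big(F_1(t+\beta\mid X)-F_0(t\mid X)\big)\,dt\Big\}.$$

**Lemma 1.** *For any $\gamma\in(0,1)$, $B^C$ and $B^I$ are $(\epsilon_n,\gamma)$-verifiers for $\Psi^C$ and $\Psi^I$, respectively, with*
$$\epsilon_n=\alpha^{-1}\sqrt{8\log(6n/\gamma)/n}.$$
*Their estimators evaluate $q$ only at the observed covariates.*

**Example 1 (Many strata).** Take binary outcomes and $G$ equally likely strata. In a random half of the strata everyone has effect $+1$, and in the rest everyone has effect $-1$. A learner must visit a constant fraction of the strata to find a substantially harmed $\alpha$-fraction. However, of order $\sqrt G$ individuals already include pairs from the same stratum, and these pairs always agree on $\Delta$. This shows that covariates predict the effect without showing how. Theorem 3 makes the argument rigorous.

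**Remark 1 (Estimating without learning).** Within particular models, the value of the best predictor or policy can be estimated before it can be learned (Kong and Valiant, 2018; Kong et al., 2020; Lee et al., 2023; Koch et al., 2026). Lee and Barber (2021) find a threshold at support size $n^2$ for distribution-free inference on a regression function. We ask how large such a gap can be over all covariate spaces and all valid procedures.

## 3 Bounds on the Cost of Finding the Harmed

### 3.1 Upper Bound: Every Certificate Yields a Learner

**Theorem 1 (Converse to double validity).** *Let $U$ be a certificate for $\Psi$ of size $n$ and level $\eta$, and let $(B,\hat B)$ be an $(\epsilon,\gamma)$-verifier for $\Psi$. There is a learner that calls $U$ and $\hat B$ as black boxes, uses at most*
$$N=n\big\lceil 8n\log L/\gamma^2\big\rceil$$
*observations, and returns a kernel $\hat q$ such that, for every $P$,*
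$$\Pr\big(B(\hat q,P)\le U+3\epsilon\big)\ \ge\ 1-\eta-3\gamma .$$
*Here $U$ is computed on an independent sample of size $n$.*

Take $\Psi=\Psi^C$. Whatever $U$ asserts about the worst-affected group, it also asserts, with nearly the same confidence, about a group we can name: the $\alpha$-fraction with the lowest $\tau_{\hat q}$. For $\Psi=\Psi^I$, the theorem compares every always-valid bound on ITE-CVaR with a learned dual bound. In both cases Lemma 1 gives $\epsilon=\epsilon_n$.

Theorem 1 follows from a statement about arbitrary tests. Write $V=(X,A)$. Suppose that to each kernel $q$ we attach a possibly randomized test $\phi_q$ of $n$ observations, measurably in all arguments. Let $\pi(q,q')$ be its rejection probability under $P_{q'}$. Algorithm 1 looks for a kernel that passes its own test on real data.

> **Algorithm 1: Learning from a family of tests**
>
> **Input:** tests $\phi_q$, initial kernel $q_1$, number of rounds $T$, step size $\lambda\in(0,1]$.
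>
> For $t=1,\dots,T$:
>
> 1. Take a fresh batch $(V_i,Y_i)_{i=2}^n$ and draw $\rho\sim\mathrm{Unif}[0,1]$.
> 2. Make $n$ independent corrupted copies of the batch. In each copy, replace each $Y_i$, independently with probability $\rho^2$, by a draw from $q_t(\cdot\mid V_i)$. Store with each copy a uniform permutation of $\{1,\dots,n\}$ and a random seed for the test.
> 3. For any $(v,y)$, append $(v,y)$ to each copy, permute, and apply $\phi_{q_t}$. Let $H_t(v,y)$ be the average of the $n$ results.
> 4. Set $q_{t+1}(y\mid v)\propto q_t(y\mid v)\exp\{\lambda\rho H_t(v,y)\}$.
>
> **Return** $\hat q=q_t$ for $t$ uniform on $\{1,\dots,T\}$.

**Theorem 2 (Passing any test).** *Suppose $\mathbb E\,\mathrm{KL}\big(p(\cdot\mid V)\,\|\,q_1(\cdot\mid V)\big)\le D$ for some $D>0$. This holds with $D=\log L$ when $q_1$ is uniform. With $\lambda=\min\{1,\sqrt{2nD/T}\}$, Algorithm 1 satisfies*
$$\mathbb E\,\pi(\hat q,p)\ \le\ \mathbb E\,\pi(\hat q,\hat q)+\sqrt{8nD/T}.$$

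Nothing in Theorem 2 is specific to experiments: $V$ may have any law on any space.

**Remark 2 (Computation and hardness).** For the verifiers of Lemma 1, evaluating $\hat q$ at one $x$ takes at most $2LN$ calls to each of $U$ and $\hat B$. Training takes at most $2LN^2$, once the values of $q_t$ on batch $t$ are cached. So if a harmed group is hard to find in some class of populations, statistically or computationally, then harm is hard to certify in that class, up to these overheads.

**Remark 3 (Pilot fits).** If $q_1$ is fit on separate data and has expected error at most $D$, the same proof replaces $\log L$ by $D$ in Theorem 1. For example, if $N$ pilot observations give $D=k/N$, then $N$ of order $n\sqrt k/\gamma$ suffices.

**Remark 4 (Earlier reductions).** Vadhan (2017) and Kothari and Livni (2018) turn tests against pure noise into learners by a hybrid argument and boosting. The sample overhead of the latter is cubic. Dwork et al. (2021) use related updates to fool prescribed distinguishers. Algorithm 1 follows this template. Its new ingredient is the averaged corruption, which gives each update variance $O(1/n)$ and so saves a factor of $n$.

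Sandroni (2003) shows that a forecaster who may revise forecasts as data arrive can pass any finite-horizon test that passes the truth. Our learner must commit to one kernel. The scale $n^2$ is familiar from finite de Finetti theorems (Diaconis and Freedman, 1980) and correlation rounding (Raghavendra and Tan, 2012). Quadratic relations between testing and estimation are known for particular model classes (Gerber and Polyanskiy, 2024; Jia and Polyanskiy, 2025). Theorem 1 needs neither a prior nor a model class.

### 3.2 Lower Bound: Certificates That Reveal No One

The factor $\log L$ might look like an artifact of the entropy potential, since the last digits of an outcome hardly affect risk. It is in fact necessary, as is the square.

**Theorem 3 (Optimality).** *Fix $\alpha\in(0,1/2]$ and $\eta,\varepsilon\in(0,1/2)$. There are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $L\ge2$.*

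*There are a finite $\mathcal X$, a set $\mathcal Y\subset[0,1]$ of at most $L$ values, and a certificate $U$ for $\Psi^C$ of size $n$ and level $\eta$, valid for all populations with outcomes in $[0,1]$. For every learner $\hat q$ using $N\le cn^2\log L$ observations, there is a population with outcomes in $\mathcal Y$ for which, with probability at least $1-2\eta$,*
$$U=-1+\varepsilon\qquad\text{and}\qquad\min\{B^C(\hat q,P),\,B^I(\hat q,P)\}\ge-\varepsilon .$$

Since $U$ is also a certificate for $\Psi^I$, the order $n^2\log L$ is exact for both targets. Moreover, $n_0$ does not depend on $L$. With unrestricted outcomes in $[0,1]$, therefore, for every $N$ some certificate of size $n_0$ cannot be matched by any learner of size $N$.

The construction treats two sampled individuals as provers who cannot communicate. The low-order digits of one individual's outcome commit to the effects of others, and that individual's treatment serves as the random challenge. The commitment is opened only when one of those others is also sampled. This is the two-prover commitment idea of Ben-Or et al. (1988), with a check in the form of the game of Clauser et al. (1969). It is binding because the two potential outcomes of one individual jointly reveal the committed effects. It is hiding because only one of them is observed.

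## 4 Inference with More Covariates than Individuals

We next show that certificates can outperform learners without repeated covariates or encoded outcomes. Let $\mathcal X=\{x\in\mathbb R^d:\|x\|^2\le d\}$, allow any outcomes in $[0,1]$, and define
$$\Sigma=\mathbb E[XX^\top],\qquad \ell(x)=x^\top\mathbb E[X\tau(X)].$$
When $\Sigma=I$, the score $\ell$ is what linear regression of $\Delta$ on $X$ would return with infinite data.

**Theorem 4 (Certifying the infinite-data bound).** *Fix $\alpha,\eta,\varepsilon\in(0,1)$ and $M\ge1$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $d\le n^{1+c}$, there is a polynomial-time statistic $U$ with two properties.*

1. *$U$ is a certificate for $\Psi^C$ of size $n$ and level $\eta$.*
2. *If $\|\Sigma\|\le M$ and $\ell(X)$ has a density bounded by $Me^{-t^2/M}$, then $\Pr\big(U\le B^C(\ell,P)+\varepsilon\big)\ge1-\eta$.*

Neither part assumes that CATE is linear or that the covariate law is known. The conditions in part 2 affect only tightness.

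The statistic replaces the indicator of a low score by a polynomial, and it estimates powers of $\ell(x)$ by products of independent noisy fits. Polynomial moment estimation of this kind appears in Lee et al. (2023). One-sided polynomials are used to obtain unconditional soundness in testable learning (Gollakota et al., 2023). Here, the penalty for the approximation error also absorbs the extra variance caused by a heavy-tailed score. This gives validity for every population.

**Example 2 (Harm that no learner finds).** Let $X$ be uniform on the sphere of radius $\sqrt d$, and let $v$ be a uniformly drawn unit vector. Take binary outcomes with
$$\tau(X)=0.1+\tfrac12\tanh(v^\top X),\qquad \mathbb E[Y(a)\mid X]=\tfrac12\big(1+(2a-1)\tau(X)\big).$$
Let $\alpha=0.1$, $\varepsilon=0.02$ and $d=\lfloor n^{1+c}\rfloor$, with $M$ a large constant. For large $n$, the certificate reports $U\le-0.3$ with probability at least $1-\eta$. In contrast, every 10%-subgroup learned from $n$ observations has average effect $0.1+o_p(1)$. Appendix C.2 proves both claims.

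## 5 Concluding Remarks

For i.i.d. randomized experiments with $L$-valued outcomes, learning and then verifying can reproduce any always-valid bound on treatment effect risk, up to sampling error. The worst-case price is to replace $n$ by order $n^2\log L$. A doubly valid bound that finds no harm therefore need not have exhausted the evidence in the experiment, but there is a universal limit to what it can have missed.

These results concern sample complexity. The exponent in Theorem 4 is small, and we have not studied finite-sample performance. Our certificates also rely on random sampling of individuals. We leave open whether the gap is nearly linear in $n$ for certificates that must be valid conditionally on the individuals sampled.

# Appendices

## A Proofs for Section 2

### A.1 Proof of Lemma 1

*The bound $B^C$.* Give each individual an independent uniform tie-breaker $\xi$. Let $F_g$ be the distribution function of $g(X)$ and set
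$$R=(1-\xi)F_g(g(X)-)+\xi F_g(g(X)).$$
Then $R$ is uniform on $[0,1]$. With $w(X)=\Pr(R\le\alpha\mid X)$, we have $\mathbb Ew=\alpha$ and $B^C(g,P)=\mathbb E[w\tau]/\alpha$.

The inequality $(\tau-\beta)_-\le w\cdot(\tau-\beta)$ gives (V1). It is an equality when $g=\tau$ and $\beta$ is the $\alpha$-quantile, which gives (V2).

Let $\hat B$ be $(\alpha n)^{-1}$ times the sum of $\Delta_i$ over the $\lceil\alpha n\rceil$ observations with lexicographically smallest $(g(X_i),\xi_i)$. These are almost surely the observations with smallest $R_i$, so
$$\Big|\alpha\hat B-\frac1n\sum_i\Delta_i\mathbf 1\{R_i\le\alpha\}\Big|\le\frac1n+\Big|\frac1n\sum_i\mathbf 1\{R_i\le\alpha\}-\alpha\Big|.$$
Put $z=\sqrt{\log(6n/\gamma)/(2n)}\ge1/n$. Applying Hoeffding's inequality to both averages gives $\alpha|\hat B-B^C|\le3z+1/n\le\alpha\epsilon_n$, except with probability $4e^{-2nz^2}\le\gamma$.

*The bound $B^I$.* We have $(\delta-\beta)_-=-\int\mathbf 1\{Y(1)-\beta\le t<Y(0)\}\,dt$. Therefore
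$$\mathbb E(\delta-\beta)_-\le-\mathbb E\int\max\{F_1(t+\beta\mid X)-F_0(t\mid X),\,0\}\,dt .$$
Equality holds for all $\beta$ at once when the potential outcomes are comonotone given $X$. So that coupling attains $\Psi^I$.

Replacing the positive part by multiplication with $w^q_\beta$ can only increase the right side, and it changes nothing when $q=p$. Rounding the optimal $\beta\in[-1,1]$ down to the grid lowers the CVaR objective by at most $1/n$. This proves (V1) and (V2).

For (V3), the expression in braces in $B^I$ is the mean of
$$\beta-\frac{2A-1}{\alpha}\int w^q_\beta(X,t)\big(2\cdot\mathbf 1\{Y\le t+A\beta\}-1\big)\,dt .$$
This variable lies within $2/\alpha$ of $\beta$, because $w^q_\beta(x,\cdot)$ vanishes outside $[-1,1]$. Define $\hat B_q$ by replacing each mean with a sample mean. Hoeffding's inequality and a union bound over at most $3n$ grid points give failure probability at most $6n\exp(-n\alpha^2\epsilon_n^2/8)=\gamma$. ∎

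## B Proofs for Section 3

### B.1 Proof of Theorem 2

If $2nD>T$ the claim is trivial, so take $\lambda=\sqrt{2nD/T}\le1$. Let $\nu$ be the law of $V$ and define
$$D_t=\int\mathrm{KL}\big(p(\cdot\mid v)\,\|\,q_t(\cdot\mid v)\big)\,\nu(dv).$$
Fix a round $t$, condition on the earlier rounds, and write $q=q_t$ and $H=H_t$. For a function $J(v,y)$ put
$$\langle J\rangle=\int\sum_y(p-q)(y\mid v)J(v,y)\,\nu(dv),\qquad \mathsf V(J)=\int\operatorname{Var}_{y\sim q(\cdot\mid v)}J(v,y)\,\nu(dv).$$

*Step 1: the potential.* Let $h(v,y)=H(v,y)-\sum_{y'}q(y'\mid v)H(v,y')$, so that $|h|\le1$. The update is unchanged if $h$ replaces $H$. Using $e^u\le1+u+u^2$ for $|u|\le1$ and $\log(1+u)\le u$,
$$D_t-D_{t+1}=\int\Big[\lambda\rho\sum_yp\,h-\log\sum_yq\,e^{\lambda\rho h}\Big]d\nu\ \ge\ \lambda\rho\langle H\rangle-\lambda^2\rho^2\,\mathsf V(H).\tag{1}$$

*Step 2: the linear term.* Let $\bar\phi$ be $\phi_q$ averaged over seeds and permutations. It is symmetric, takes values in $[0,1]$, and has the same mean as $\phi_q$ under any i.i.d. law.

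Let $f(s)=\pi(q,(1-s)q+sp)$, which is a polynomial in $s$. Given $\rho$, the observations in one corrupted copy are i.i.d. with kernel $(1-s)q+sp$, where $s=1-\rho^2$. Differentiating the $n$-fold product measure and using symmetry gives
$$f'(1-\rho^2)=n\,\mathbb E[\langle H\rangle\mid\rho].$$
Hence
$$\mathbb E[\rho\langle H\rangle]=\frac1n\int_0^1\rho f'(1-\rho^2)\,d\rho=\frac{\pi(q,p)-\pi(q,q)}{2n}.\tag{2}$$

*Step 3: the quadratic term.* Let $\bar H$ be the mean of $H$ given $\rho$ and the uncorrupted batch. Given these, $H$ is an average of $n$ i.i.d. functions with values in $[0,1]$, each having $\mathsf V\le1/4$. Since $\mathsf V$ is a nonnegative quadratic form,
$$\mathbb E[\rho^2\,\mathsf V(H)]\le\mathbb E[\rho^2\,\mathsf V(\bar H)]+\frac1{4n}.$$

For the analysis, add an independent observation $(V_1,Y_1)\sim P$ to the batch. Corrupt all $n$ outcomes as in the algorithm, obtaining $Y_1',\dots,Y_n'$, and let $W=\bar\phi((V_i,Y_i')_{i=1}^n)$. Let $\mathcal G$ be generated by $\rho$ and the uncorrupted observations.

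Given $\mathcal G$, the $Y_i'$ are independent. The centered variables $\mathbb E[W\mid Y_i',\mathcal G]-\mathbb E[W\mid\mathcal G]$ are then projections of $W$ on orthogonal subspaces. By Bessel's inequality,
$$\sum_{i=1}^n\operatorname{Var}\big(\mathbb E[W\mid Y_i',\mathcal G]\,\big|\,\mathcal G\big)\le\operatorname{Var}(W\mid\mathcal G)\le\frac14 .$$
By exchangeability, each summand has expectation at most $1/(4n)$.

Now $\mathbb E[W\mid Y_1',\mathcal G]=\bar H(V_1,Y_1')$, and the conditional law of $Y_1'$ dominates the measure $\rho^2q(\cdot\mid V_1)$. Since a variance is the least mean squared distance to a constant, the first summand is at least $\rho^2\operatorname{Var}_{y\sim q(\cdot\mid V_1)}\bar H(V_1,y)$. As $V_1$ is independent of $(\rho,\bar H)$, we get $\mathbb E[\rho^2\,\mathsf V(\bar H)]\le1/(4n)$. Therefore
$$\mathbb E[\rho^2\,\mathsf V(H)]\le\frac1{2n}.\tag{3}$$

*Step 4: summing.* Combining (1)–(3),
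$$\mathbb E[D_t-D_{t+1}]\ge\frac\lambda{2n}\,\mathbb E[\pi(q_t,p)-\pi(q_t,q_t)]-\frac{\lambda^2}{2n}.$$
Sum over $t$, and use $\mathbb ED_1\le D$ and $D_{T+1}\ge0$. This yields
$$\mathbb E[\pi(\hat q,p)-\pi(\hat q,\hat q)]\le\frac{2nD}{\lambda T}+\lambda=\sqrt{8nD/T}.\qquad∎$$

### B.2 Proof of Theorem 1

Let $\phi_q=\mathbf 1\{\hat B_q>U+2\epsilon\}$, with both statistics computed on the same $n$ observations. Under $P_q$, we have $U\ge\Psi(P_q)$ except with probability $\eta$. By (V2) and (V3), we also have $\hat B_q\le\Psi(P_q)+2\epsilon$ except with probability $\gamma$. Thus $\pi(q,q)\le\eta+\gamma$ for every $q$.

Run Algorithm 1 from the uniform kernel with $T=\lceil8n\log L/\gamma^2\rceil$. By Theorem 2, on an independent sample from $P$,
$$\Pr(\hat B_{\hat q}>U+2\epsilon)\le\eta+2\gamma .$$
Applying (V3) conditionally on $\hat q$ gives $B(\hat q,P)\le\hat B_{\hat q}+\epsilon$ except with probability $\gamma$. A union bound finishes the proof. ∎

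### B.3 Proof of Theorem 3

Put $\kappa=\alpha\varepsilon/32$ and $G=\lfloor\eta\kappa^2n^2/8\rfloor$. We first take $L\ge8$ and set $b=\lfloor(\log_2L-1)/2\rfloor$, so that $b\ge(\log_2L)/5$. Arithmetic on bits is modulo 2.

*Step 1: the spaces.* A covariate value is a triple $(j,l,u)$, consisting of a group $j\in[G]$, a slot $l\in[b]$ and a tag $u\in\mathbb F_2^b$.

An outcome encodes a triple $(Y^\circ,R,C)\in\mathbb F_2\times\mathbb F_2^b\times\mathbb F_2^b$. Assign distinct numbers in $[0,1]$ to the $2^{2b+1}\le L$ triples, each within $\kappa$ of its bit $Y^\circ$. These numbers form $\mathcal Y$. Any other number is decoded as the zero triple.

Let $Z=A\oplus Y^\circ$, so that $(-1)^Z=(2A-1)(2Y^\circ-1)$.

*Step 2: the certificate.* Consider an ordered pair of observations, with primes marking the second. Say the pair *fails* if both lie in the same group and
$$C'_l\ne\langle R,u'\rangle\oplus A'Z .$$
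Set $U=-1+\varepsilon$ if all of the following hold, and $U=1$ otherwise:

- no pair of distinct observations fails;
- every observed outcome lies in $\mathcal Y$;
- the sample mean of $Z$ is at least $1/2-\kappa$.

*Step 3: validity.* Take any population with outcomes in $[0,1]$. Let $m_j$ be the mass of group $j$. Let $f_j$ be the failure probability of two independent observations from that group, and put $f=\sum_jm_jf_j$. We first show that $\Psi^C\le-1+\varepsilon$ whenever
$$f\le\kappa,\qquad\Pr(Y\notin\mathcal Y)\le\kappa,\qquad\mathbb EZ\ge1/2-2\kappa.\tag{4}$$

Draw two independent individuals from group $j$. Decode both potential outcomes of the second and put $\tilde Z=C'_l(0)\oplus C'_l(1)$. If the pair would pass for both values of $A'$, then $\tilde Z=Z$. Since $A'$ is an independent fair coin, $\Pr(\tilde Z\ne Z\mid j)\le2f_j$.

The bit $\tilde Z$ depends on the first individual only through $X$. So, with $\tau^\circ(X)=\mathbb E[(-1)^Z\mid X]$,
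$$\mathbb E\big[|\tau^\circ(X)|\,\big|\,j\big]\ge\mathbb E\big[(-1)^{\tilde Z}\tau^\circ(X)\,\big|\,j\big]=\mathbb E\big[(-1)^{\tilde Z\oplus Z}\,\big|\,j\big]\ge1-4f_j.\tag{5}$$

Let $S\in\{\pm1\}$ be the sign of $\tau^\circ(X)$. Under (4),
$$\mathbb E|S-\tau^\circ|\le4\kappa,\qquad\mathbb E\tau^\circ\le4\kappa,\qquad\mathbb E|\tau-\tau^\circ|\le2\,\mathbb E|Y-Y^\circ|\le4\kappa .$$
The first two bounds give $\Pr(S=-1)\ge1/2-4\kappa$, and hence $\operatorname{CVaR}_{1/2}(S)\le-1+16\kappa$. CVaR is nondecreasing in its level, and $\operatorname{CVaR}_{1/2}$ is 2-Lipschitz in $L^1$. Therefore $\Psi^C\le-1+32\kappa\le-1+\varepsilon$. So under (4) the certificate never errs.

Now suppose (4) fails. We show that $U=1$ with probability at least $1-\eta$. If the second or third condition fails, then $\Pr(U\ne1)$ is at most $(1-\kappa)^n$ or $e^{-2n\kappa^2}$, respectively. Both are below $\eta$ for large $n$.

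If $f>\kappa$, consider the kernel $k=\mathbf 1\{\text{the pair fails}\}/m_j$, where $j$ is the common group. It has mean $f$, and $\mathbb Ek^2=\sum_jf_j\le G$. Its conditional mean given either observation lies in $[0,1]$. By the variance formula for U-statistics, its average over ordered pairs has variance at most $1/n+2G/(n(n-1))$. Chebyshev's inequality gives, for large $n$,
$$\Pr(\text{no pair fails})\le\kappa^{-2}\Big(\frac1n+\frac{2G}{n(n-1)}\Big)\le\eta .$$

*Step 4: the populations.* Draw independent uniform secrets $\sigma_{jl}\in\mathbb F_2$ and $r_{jl}\in\mathbb F_2^b$ for all $(j,l)$. Let $X$ be uniform. At $X=(j,l,u)$, let $Y(a)$ encode
$$Y^\circ=a\oplus\sigma_{jl},\qquad R=r_{jl},\qquad C_{l'}=\langle r_{jl'},u\rangle\oplus a\sigma_{jl'}\quad(l'\in[b]).$$
Then $Z=\sigma_{jl}$ and no pair ever fails. Over the secrets and the sample, the sample mean of $Z$ has mean $1/2$ and variance at most $1/(4n)+1/(4Gb)$. So $U=-1+\varepsilon$ with probability at least $1-\eta$ for large $n$.

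*Step 5: what a learner sees.* Condition on the covariates and treatments of the $N$ training observations. Call $(j,l)$ *hidden* if no training observation has this group and slot, and the tags of the training observations in group $j$ are linearly independent.

Each observed bit depends on the secrets of a single $(j,l)$. For a hidden $(j,l)$, these bits are $\langle r_{jl},u_i\rangle\oplus A_i\sigma_{jl}$ for $i$ in group $j$. They are jointly uniform for either value of $\sigma_{jl}$. Given the training data, the hidden $\sigma_{jl}$ are therefore independent fair bits.

If group $j$ has $N_j$ training observations, their tags are dependent with probability at most
$$\min\{1,(2^{N_j}-1)2^{-b}\}\le N_j/b,$$
by convexity of $2^x-1$. Thus each $(j,l)$ is hidden except with probability $2N/(Gb)$.

Let $w:\mathcal X\to[0,1]$ be any function of the training data and the learner's seed, and let $\Lambda(w)=\mathbb E_X[w(X)(-1)^{\sigma_{jl}}]$. Splitting the sum over $(j,l)$ into hidden and other terms gives
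$$\mathbb E|\Lambda(w)|\le\frac1{\sqrt{Gb}}+\frac{2N}{Gb}.\tag{6}$$

*Step 6: conclusion.* Since $|\tau-(-1)^{\sigma_{jl}}|\le2\kappa$, we have $B^C(\hat q,P)\ge(\Lambda(w)-2\kappa)/\alpha$, where $w$ is the membership probability of the learned subgroup.

The same bound holds for $B^I$ with $w=\int_0^1w_0^{\hat q}(\cdot,t)\,dt$. To see this, take $\beta=0$ and note that
$$\int_0^1\big|F_0(t\mid X)-F_1(t\mid X)-(-1)^{\sigma_{jl}}\big|\,dt\le2\kappa .$$

Now $Gb$ is at least a constant times $n^2\log L$, where the constant depends only on $\alpha,\eta,\varepsilon$. For small $c$ and large $n$, (6) and Markov's inequality show that both values of $|\Lambda|$ are at most $\alpha\varepsilon/2$ with probability at least $1-\eta$. On that event both bounds are at least $-\varepsilon$.

The event in the theorem thus has probability at least $1-2\eta$ on average over the secrets, and hence for some choice of them.

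*The case $L<8$.* Take $\mathcal Y=\{0,1\}$ and $b=1$, and drop $u$, $R$ and $C$. Say that a pair fails if it shares a group and $Z\ne Z'$. Then (5) holds with $\tilde Z=Z'$. A group is hidden if it contains no training observation, so (6) also holds. The rest is unchanged. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4

Constants and $o(1)$ terms below depend only on $\alpha,\eta,\varepsilon,M$.

*Step 1: polynomials.* Let $\mu(dt)=Me^{-t^2/M}dt$. There is a finite set $\mathcal W$ of trigonometric polynomials with values in $[0,1]$ such that every step function $\mathbf 1\{t\le\beta\}$ is within $\alpha\varepsilon/16$ of some $w\in\mathcal W$ in $L^1(\mu)$. Indeed, the step functions are totally bounded in $L^1(\mu)$. Each can be approximated by restricting it to a long interval, extending periodically, and taking a Fejér mean.

Choose $\omega>0$ with $\|w^{(k)}\|_\infty\le\omega^k$ for all $w\in\mathcal W$ and $k\ge1$. For even $K$, let $Q_w(t)=\sum_{k<K}a_{w,k}t^k$ be the Taylor polynomial of $w$ at zero, and put $a=\omega^K/K!$. Then
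$$|w(t)-Q_w(t)|\le at^K\qquad\text{for all }t\in\mathbb R.$$
Since $a\int t^Kd\mu\to0$ as $K\to\infty$, we may fix an even $K\ge2$ with $5a\int t^Kd\mu\le\alpha\varepsilon/8$. Set $c=1/(4K^2)$.

*Step 2: the statistic.* Split the data into folds $0,\dots,K$ of size $m=\lfloor n/(K+1)\rfloor$. For $j\ge1$, let $\hat\theta_j$ be the mean of $X\Delta$ on fold $j$. Let $\hat\Sigma$ be the mean of $XX^\top$ on fold 0. Sums over $i$ below run over fold 0. Put $\hat\ell_{i,k}=\prod_{j=1}^kX_i^\top\hat\theta_j$, with $\hat\ell_{i,0}=1$, and
$$\hat\Psi_{w,\pm}=\mp1+\frac1{\alpha m}\sum_i\Big[(\Delta_i\pm1)\sum_{k<K}a_{w,k}\hat\ell_{i,k}+3a\,\hat\ell_{i,K}\Big].$$
Return $U=1$ if $\|\hat\Sigma\|>n^{2c}$. Otherwise return
$$U=\min_{w\in\mathcal W}\max_\pm\hat\Psi_{w,\pm}+\varepsilon/2 .$$

*Step 3: conditional mean.* Write $\ell_i=\ell(X_i)$ and $S=m^{-1}\sum_i\ell_i^K$, and let
$$J_{w,\pm}=\mp1+\frac1{\alpha m}\sum_i(\Delta_i\pm1)w(\ell_i).$$
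Given fold 0, $\hat\ell_{i,k}$ has mean $\ell_i^k$. Since $|\Delta_i\pm1|\le2$, the conditional mean $\bar\Psi_{w,\pm}$ of $\hat\Psi_{w,\pm}$ satisfies
$$J_{w,\pm}+aS/\alpha\ \le\ \bar\Psi_{w,\pm}\ \le\ J_{w,\pm}+5aS/\alpha.\tag{7}$$
By Hoeffding's inequality, all $J_{w,\pm}$ are within $n^{-1/4}$ of their means with probability $1-o(1)$, uniformly over populations.

*Step 4: conditional variance.* Suppose $\|\Sigma\|\le2n^{2c}$, and condition on a fold 0 with $\|\hat\Sigma\|\le n^{2c}$. Let $\Gamma_{ii'}=X_i^\top\operatorname{Cov}(\hat\theta_1)X_{i'}$. Since $\operatorname{Cov}(\hat\theta_1)\preceq\Sigma/m$, we have $\|\Gamma\|\le\|\Sigma\|\|\hat\Sigma\|\le2n^{4c}$.

Independence of the folds gives
$$\operatorname{Cov}(\hat\ell_{i,k},\hat\ell_{i',k})=\sum_{j=1}^k\binom kj(\ell_i\ell_{i'})^{k-j}(\Gamma_{ii'})^j .$$
The entrywise $j$th power of $\Gamma$ is a principal submatrix of $\Gamma^{\otimes j}$, so its norm is at most $\|\Gamma\|^j$. Hence, for $k\le K$ and coefficients $|c_i|\le2$ determined by fold 0,
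$$\operatorname{Var}\Big(\frac1m\sum_ic_i\hat\ell_{i,k}\Big)\le\frac{Cn^{4cK}}{m^2}\sum_i(1+\ell_i^K)^{2-2/K}\le\frac{Cn^{1/K}}{m^2}\big(m(1+S)\big)^{2-2/K}\le C'n^{-1/K}(1+S)^2 .$$
The middle step uses $2-2/K\ge1$. By Chebyshev's inequality, with conditional probability $1-o(1)$,
$$|\hat\Psi_{w,\pm}-\bar\Psi_{w,\pm}|\le n^{-1/(4K)}(1+S)\qquad\text{for all }w\text{ and both signs}.\tag{8}$$

*Step 5: validity.* First suppose $\|\Sigma\|>2n^{2c}$, and let $e$ be a top unit eigenvector of $\Sigma$. The variable $(e^\top X)^2$ lies in $[0,d]$ and has mean $\|\Sigma\|$. Chebyshev's inequality gives
$$\Pr(\|\hat\Sigma\|\le n^{2c})\le\frac{4d}{m\|\Sigma\|}=o(1).$$
So $U=1$ with probability $1-o(1)$.

Otherwise, take $n$ large enough that $n^{-1/(4K)}\le a/\alpha$. The term $aS/\alpha$ in (7) then absorbs the part of (8) that involves $S$. With probability $1-o(1)$, either $U=1$ or $\hat\Psi_{w,\pm}\ge\mathbb EJ_{w,\pm}-o(1)$ for all $w$ and both signs. Moreover, for every $w$,
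$$\Psi^C\le\max_{|\beta|\le1}\big\{\beta+\alpha^{-1}\mathbb E[w(\ell(X))(\tau(X)-\beta)]\big\}=\max_\pm\mathbb EJ_{w,\pm}.$$
Thus $\Pr(U<\Psi^C)=o(1)$ uniformly over populations. This is at most $\eta$ for $n\ge n_0$.

*Step 6: tightness.* We use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). It states that a sum $W$ of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$, satisfies $\mathbb E\|W\|\le2\|\mathbb EW\|+R\log d$. Under the conditions of part 2,
$$\mathbb E\|\hat\Sigma\|\le2M+(d/m)\log d=o(n^{2c}).$$
So $\|\hat\Sigma\|\le n^{2c}$ with probability $1-o(1)$, and Step 4 applies.

The density bound and Chebyshev's inequality give $S\le\int t^Kd\mu+o(1)$ with probability $1-o(1)$. Take $w\in\mathcal W$ approximating the step function at the $\alpha$-quantile of $\ell(X)$. Then $\mathbb EJ_{w,\pm}\le B^C(\ell,P)+\varepsilon/8$ for both signs. By (7) and (8), with probability $1-o(1)$,
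$$U\le B^C(\ell,P)+\varepsilon/8+\varepsilon/8+\varepsilon/2+o(1).\qquad∎$$

### C.2 Proof of the Claims in Example 2

Here $\Sigma=I$. The variable $\zeta=v^\top X$ has density proportional to $(1-t^2/d)^{(d-3)/2}$ on $|t|\le\sqrt d$. For $d\ge6$ this density is at most $Ce^{-t^2/4}$, and it converges to the standard normal density.

By symmetry, $\ell(X)=\frac12\mathbb E[\zeta\tanh\zeta]\,\zeta$, and the coefficient converges to a positive constant. So Theorem 4 applies with a fixed $M$. Since $\ell$ and $\tau$ rank individuals in the same order, for large $d$,
$$B^C(\ell,P)=\Psi^C\le0.1-\tfrac12\tanh(1.28)<-0.32 .$$
This gives the first claim.

For the second, fix $w:\mathcal X\to[0,1]$ and let $\Lambda_w(v)=\mathbb E_X[w(X)\tanh(v^\top X)]$. This function of $v$ is odd and 1-Lipschitz. Concentration on the sphere gives $\mathbb E_v\exp(d\Lambda_w(v)^2/C)\le2$ for an absolute constant $C$.

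Covariates and treatments are independent of $v$, and outcomes are binary. So the mutual information between $v$ and $n$ observations is at most $n\log2$. As in Xu and Raginsky (2017), the Donsker–Varadhan inequality then gives, for any learned $\hat w$,
$$\mathbb E\,\Lambda_{\hat w}(v)^2\le C(n+1)\log2/d\to0 .$$
A learned subgroup with $\mathbb E_X\hat w(X)=\alpha$ has average effect $0.1+\Lambda_{\hat w}(v)/(2\alpha)=0.1+o_p(1)$. ∎
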